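\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\AG}{AG}

\begin{document}

\title{\LARGE\bf Optimal Network-Size-Independent Rates for Dual Decomposition\\ with Strongly Convex Costs under a Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns strongly convex distributed optimization with affine equality and convex inequality couplings, solved by algorithms that access the data by minimizing local Lagrangians. Qiu, Qian, Lin and Shamash stated a non-ergodic rate $O(1/N^2)+O(1/N)$ for this problem. We determine how far the second term can be lowered with constants that do not depend on the size of the network. For every nondecreasing bound on the Laplacian spectrum of the agents' optimal constraint values, and every sufficiently small tolerance, we find the optimal number of rounds up to universal factors in the rounds and the tolerance. If these values are bounded in the seminorm induced by the $s$th power of the Laplacian pseudoinverse, the optimal error has order $N^{-s}$ for $0<s\le1$ and $N^{-2s/(s+1)}$ for $s\ge1$. The upper bound is non-ergodic. The lower bound covers randomized algorithms with unlimited messages and lets the number of couplings grow. For $s=1$, the stated rate is thus attainable and optimal. However, the algorithm proposed with it does not attain it: for every fixed penalty parameter, its worst-case error is $\Omega(N^{-1/2})$.
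\end{abstract}

\section{Introduction}\label{sec:intro}

In a coupling-constraint problem (CCP), the agents of a network minimize the sum of their private costs subject to constraints that involve all of their decisions. Economic dispatch is the standard example, with an equality for power balance and inequalities for emissions or capacities. In dual decomposition, each agent responds to a local estimate of the multipliers and revises the estimate by talking to its neighbors. On a large network, the number of rounds available may be far below the diameter, so it matters which guarantees survive as the network grows.

For the convex CCP with nonlinear inequalities, asymptotic convergence is proved in \cite{falsone} and an ergodic $O(1/N)$ rate in \cite{wu}, where $N$ counts iterations. For strongly convex costs, Qiu, Qian, Lin and Shamash \cite{qiu} apply an accelerated linearized method of multipliers, of the type introduced in \cite{ouyang}, to the dual consensus problem. They state a non-ergodic rate $O(1/N^2)+O(1/N)$ for both feasibility and optimality. Their parameters do not use the spectral gap of the Laplacian $W$. The coefficient of $1/N$ involves the gap in one place and the seminorm $\|\nabla G(y^*)\|_{W^\dagger}$ in another, where $-\nabla G(y^*)$ lists the agents' constraint values at the optimum. This seminorm measures the smallest flow that settles the agents' imbalances. Per agent, it can stay bounded while the gap tends to zero.

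The established complexity theory is expressed through the spectral gap. Optimal consensus optimization is developed in \cite{scaman}, and Ref.~\cite{xu} gives bounds with a $1/N^2$ term and a $1/N$ term for a Bregman gap. Matching upper and lower bounds for affine couplings appear in \cite{yarmoshik1} and are extended to mixed affine constraints in \cite{yarmoshik2,obzherin}. The resulting numbers of rounds diverge on growing rings and grids. Finer spectral information has been used for averaging \cite{berthier} and for stochastic gradient descent \cite{vogels}. Conditions on the spectrum of a solution are also classical for linear operator equations, where they are called source conditions \cite{nemirovsky}.

These works leave open whether the $1/N$ term of \cite{qiu} is necessary when no spectral gap is assumed, and what replaces it when the imbalances cancel over shorter or longer distances. We answer both questions for strongly convex costs and algorithms that make one local Lagrangian minimization per round. Let $L$ be the smoothness constant of the local dual functions, let $R$ bound the multiplier, and let a nondecreasing function $\psi(\omega)$ bound the imbalance at the Laplacian eigenvalue $\omega^2$, in the sense of Assumption~\ref{ass:spec}. For a tolerance $0<\eps\le LR$, put $\kappa=LR/\eps$ and
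\begin{equation}\label{eq:Npsi}
N_\psi(\eps)=\sqrt\kappa+\sup_{0<\omega\le1,\ \psi(\omega)\ge\eps}\ \frac1\omega\min\Big\{\sqrt\kappa,\frac{\psi(\omega)}{\eps}\Big\},
\end{equation}
where an empty supremum is zero. Our results are as follows.
\begin{enumerate}
\item If $\psi(1)\le LR\exp(\kappa^{1/4})$, which holds for all small $\eps$, then $O(N_\psi(\eps))$ rounds give a non-ergodic error $O(\eps)$ (Theorem~\ref{thm:upper}). The algorithm uses $\psi$ only through its budget of rounds.
\item If the number of couplings is unrestricted, then fewer than $N_\psi(\eps)/5$ rounds leave a constraint violation $\Omega(\eps)$ in the worst case, even with randomization and unlimited messages (Theorem~\ref{thm:lower}).
\item For $\psi(\omega)=\xi\omega^s$, the optimal exponent of $N$ is therefore $\min\{s,2s/(s+1)\}$ (Corollary~\ref{cor:rates}). The two regimes meet at $s=1$, which is the seminorm used in \cite{qiu}.
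\item For every fixed penalty parameter, the algorithm of \cite{qiu} has worst-case error $\Omega(N^{-1/2})$ (Proposition~\ref{prop:counter}). Hence Theorem~1 of \cite{qiu} does not hold as stated, and we do not use it.
\end{enumerate}
To our knowledge, the characterization \eqref{eq:Npsi} and the exponent $2s/(s+1)$ are new. The algorithm builds on polynomial gossip \cite{scaman,berthier} and recursive regularization \cite{allenzhu,lan}. The lower bound builds on the alternating chain of \cite{arjevani,scaman} and on the idea of hiding a chain at random \cite{woodworth}.

Section~\ref{sec:problem} specifies the problems and the algorithms considered. Section~\ref{sec:alg} constructs our algorithm, and Section~\ref{sec:analysis} proves the two bounds. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:concl} concludes.

\textbf{Notation}: We write $P_Y$ for the projection onto a closed convex set $Y$, $A^\dagger$ for the pseudoinverse of $A$, and $\lambda_2(A)$ for its smallest nonzero eigenvalue. The $j$th coordinate of $x$ is $x[j]$, the $j$th unit vector is $e_j$, and $\mathbf 1$ is the all-one vector. Vectors belonging to one agent carry the Euclidean norm. For stacked vectors $y=(y_1,\dots,y_n)$ we always use the \emph{averaged} inner product $\ip yz=\frac1n\sum_i\ip{y_i}{z_i}$, its norm, and $\|y\|_A^2=\ip y{Ay}$. A stacked vector with equal blocks is a consensus vector. Its norm equals the norm of one block.

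\section{Problem Formulation}\label{sec:problem}

The $n$ agents are the nodes of a connected undirected graph with weighted Laplacian $H$. We assume $\|H\|\le1$, which holds, for instance, with the edge weights $1/(2\max\{\deg i,\deg j\})$. The CCP is
\begin{equation}\label{eq:ccp}
\min_{x\in X_1\times\dots\times X_n} f(x)=\frac1n\sum_{i=1}^nf_i(x_i)\qquad
\text{s.t.}\quad\sum_{i=1}^n(B_ix_i-b_i)=0,\quad\sum_{i=1}^nh_i(x_i)\le0,
\end{equation}
with $d$ equalities and $m$ inequalities. Let $c_i(x_i)=(B_ix_i-b_i,\,h_i(x_i))$, $c(x)=\frac1n\sum_ic_i(x_i)$, $Y=\mathbb R^d\times\mathbb R^m_+$ and $W=H\otimes I_{d+m}$.

\begin{assumption}\label{ass:convex}
Each $X_i$ is compact and convex. On $X_i$, the cost $f_i$ is finite, lower semicontinuous and $\mu_f$-strongly convex, the components of $h_i$ are convex, and $\|c_i(x_i)-c_i(x_i')\|^2\le\mu_fL\|x_i-x_i'\|^2$.
\end{assumption}

If each $h_i$ is $l_h$-Lipschitz, as in \cite{qiu}, one can take $L=\max_i(\|B_i\|^2+l_h^2)/\mu_f$.

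\begin{assumption}\label{ass:slater}
Some point in the relative interior of $X_1\times\dots\times X_n$ satisfies the equalities and satisfies the inequalities strictly. The Lagrangian $f(x)+\ip{\cdot}{c(x)}$ has an optimal multiplier in $Y$ of norm at most $R$.
\end{assumption}

Let $x^*$ be the solution of \eqref{eq:ccp}, and let $y^*$ be the consensus vector whose blocks equal this multiplier. The \emph{imbalance} is the stacked vector $\lambda^*$ with blocks $\lambda_i^*=c(x^*)-c_i(x_i^*)$. It lies in the range of $W$. Write $W=\sum_\omega\omega^2\Pi_\omega$, where the $\Pi_\omega$ are the spectral projections. We call the numbers $\omega\in[0,1]$ frequencies.

\begin{assumption}\label{ass:spec}
For a given nondecreasing function $\psi:(0,1]\to[0,\infty)$, and with $0/0=0$,
\[
\sum_{\omega>0}\frac{\|\Pi_\omega\lambda^*\|^2}{\psi(\omega)^2}\le1 .
\]
\end{assumption}

On a ring, frequency $\omega$ corresponds to variation over about $1/\omega$ hops, so $\psi(\omega)$ limits the imbalance over that distance. For $\psi(\omega)=\xi\omega^s$, the assumption reads $\|\lambda^*\|_{(W^\dagger)^s}\le\xi$. We denote by $\cP(L,R,\psi)$ the class of all instances satisfying Assumptions~\ref{ass:convex}--\ref{ass:spec}, on all networks and in all dimensions. The constraint violation and the error of a point $x$ are
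\[
v(x)=\|P_Y(c(x))\|,\qquad \err(x)=\max\big\{v(x),\ |f(x)-f(x^*)|/R\big\}.
\]
The violation used in \cite{qiu} lies between $nv(x)$ and $\sqrt2\,nv(x)$.

The \emph{response} of agent $i$ to a price $y_i\in Y$ is
\[
x_i(y_i)=\operatorname*{argmin}_{x_i\in X_i}\cL_i(x_i,y_i),\qquad \cL_i(x_i,y_i)=f_i(x_i)+\ip{y_i}{c_i(x_i)}.
\]
In one \emph{round}, each agent may choose a price and observe its response together with the values of $f_i$ and $c_i$ there. It then sends arbitrary messages to its neighbors. After $N$ rounds, agent $i$ outputs any point of $X_i$ determined by what it has seen. The agents may know the network, the sets $X_i$ and the parameters of the class, and they may share random bits. They have no other access to $f_i$ and $c_i$. This model contains the algorithm of \cite{qiu}, but not methods that solve augmented local subproblems, such as \cite{falsone}. An output is \emph{non-ergodic} if each agent returns a single response, as in \cite{qiu}.

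\section{Algorithm Development}\label{sec:alg}

We first record the properties of the dual function that we need. We then construct two polynomial filters and combine them with an accelerated gradient method.

\subsection{Dual Problem}

For $y\in\cY=Y^n$, define $G(y)=-\frac1n\sum_i\cL_i(x_i(y_i),y_i)$, and let $\nabla G(y)$ have the blocks $-c_i(x_i(y_i))$. The dual problem is to minimize $G$ over the consensus vectors in $\cY$. It is solved by $y^*$, with $x_i(y_i^*)=x_i^*$ and $G(y^*)=-f(x^*)$. Thus $\lambda^*$ is the projection of $\nabla G(y^*)$ onto the range of $W$, and $\|\lambda^*\|_{W^\dagger}=\|\nabla G(y^*)\|_{W^\dagger}$. The following fact is standard.

\begin{proposition}\label{prop:smooth}
Under Assumption~\ref{ass:convex}, for all $y,z\in\cY$,
\[
\frac1{2L}\|\nabla G(z)-\nabla G(y)\|^2\le G(z)-G(y)-\ip{\nabla G(y)}{z-y}\le\frac L2\|z-y\|^2 .
\]
In particular, $G$ is convex on $\cY$ and $\nabla G$ is its $L$-Lipschitz gradient.
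\end{proposition}

\begin{proof}
Let $x=x_i(y_i)$, $x'=x_i(z_i)$ and $w=c_i(x)-c_i(x')$. The middle expression is the average over $i$ of $\cL_i(x,z_i)-\cL_i(x',z_i)$. By strong convexity, this is at least $\frac{\mu_f}2\|x-x'\|^2\ge\|w\|^2/(2L)$. It also equals
\[
\cL_i(x,y_i)-\cL_i(x',y_i)+\ip{z_i-y_i}{w}\le-\frac{\|w\|^2}{2L}+\ip{z_i-y_i}w\le\frac L2\|z_i-y_i\|^2 .\qedhere
\]
\end{proof}

Every block of $\nabla G(y^*)-\lambda^*$ equals $-c(x^*)$. Feasibility and complementary slackness therefore give $\ip{\nabla G(y^*)-\lambda^*}{y-y^*}\ge0$ for $y\in\cY$. Since $\ip{\lambda^*}{y^*}=0$, Proposition~\ref{prop:smooth} yields
\begin{equation}\label{eq:Delta}
\Delta(y):=G(y)-G(y^*)-\ip{\lambda^*}y\ \ge\ \frac1{2L}\|\nabla G(y)-\nabla G(y^*)\|^2,\qquad y\in\cY .
\end{equation}

\subsection{Filtered Distributed Algorithm}

The algorithm treats three bands of frequencies differently. It estimates $\lambda^*$ at high frequencies, penalizes disagreement at intermediate ones, and regularizes the lowest ones, which it has no time to resolve. The bands are separated by two polynomials. The first comes from the Fej\'er kernel, and the second is its amplification by majority vote.

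\begin{proposition}\label{prop:filter}
Let $D\ge2$ be a power of two and $r\ge1$ an integer. There are polynomials $p,q:[0,1]\to[0,1]$ of degrees at most $D-1$ and $2r(D-1)$, with $p(0)=q(0)=0$, such that
\[
1-p(t)\le\frac1{1+D^2t/4},\qquad q(t)\le2p(t),\qquad 1-q(t)\le\big(4(1-p(t))\big)^r .
\]
\end{proposition}

\begin{proof}
Let $\varphi_0=1$ and $\varphi_{j+1}=\varphi_j(1-t_j)$, where $t_j=4^jt\varphi_j$. Then $\varphi_j$ has degree $2^j-1$ in $t$ and $\varphi_j(0)=1$. Since $t_{j+1}=4t_j(1-t_j)$, all $t_j$ and $\varphi_j$ lie in $[0,1]$. If $\varphi_{j+1}\ne0$, then $1/\varphi_{j+1}\ge(1+t_j)/\varphi_j=1/\varphi_j+4^jt$. Hence $\varphi_j\le1/(1+(4^j-1)t/3)$, and $p=1-\varphi_{\log_2D}$ satisfies the first inequality.

Let $q$ be the probability of at least $r$ successes in $2r$ independent trials with success probability $p$. Markov's inequality gives $q\le2p$. A union bound over the sets of $r$ failures gives $1-q\le\binom{2r}r(1-p)^r\le(4(1-p))^r$.
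\end{proof}

Given $\kappa\ge1$ and a budget $\bar N\ge\sqrt\kappa$, choose powers of two $T=2^J$ and $D$, and constants $r,\sigma,\ell$, by
\begin{equation}\label{eq:param}
2\sqrt\kappa\le T<4\sqrt\kappa,\qquad \frac{8\bar N}{\sqrt\kappa}\le D<\frac{16\bar N}{\sqrt\kappa},\qquad r=\lceil\kappa^{1/4}+\ln\kappa\rceil,\qquad\sigma=32L,\qquad\ell=65L .
\end{equation}
Set $M=p(W)+T^{-2}I$ and $Q=q(W)$, and define the augmented Lagrangian
\[
\Phi_\lambda(y)=G(y)-\ip\lambda y+\frac\sigma2\|y\|_M^2 .
\]
It is strongly convex, and it is $\ell$-smooth because $M\preceq2I$.

For a convex, $\ell'$-smooth function $\Phi$ on $\cY$, let $\AG(\Phi,\ell',z,K)$ be the point $\hat y_{K+1}$ produced by the accelerated gradient method \cite{auslender}
\[
\tilde y_k=(1-\alpha_k)\hat y_k+\alpha_ky_k,\quad
y_{k+1}=P_\cY\Big(y_k-\frac k{2\ell'}\nabla\Phi(\tilde y_k)\Big),\quad
\hat y_{k+1}=(1-\alpha_k)\hat y_k+\alpha_ky_{k+1}.
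\]
Here $k$ is the iteration index, $\alpha_k=2/(k+1)$ and $y_1=\hat y_1=z\in\cY$. All these points lie in $\cY$. For every $u\in\cY$, smoothness, convexity and the projection inequality give the usual estimate
\[
\Phi(\hat y_{k+1})-\Phi(u)\le(1-\alpha_k)\big(\Phi(\hat y_k)-\Phi(u)\big)+\frac{2\ell'}{k(k+1)}\big(\|y_k-u\|^2-\|y_{k+1}-u\|^2\big).
\]
Multiplying by $k(k+1)$ and summing, we obtain
\begin{equation}\label{eq:ag}
\Phi(\AG(\Phi,\ell',z,K))-\Phi(u)\le2\ell'\|z-u\|^2/K^2,\qquad u\in\cY .
\end{equation}

The method is given in Algorithm~\ref{alg}. Its first loop recomputes the consensus multiplier from filtered responses. Its second loop is the recursive regularization of \cite{allenzhu,lan}, which makes the final responses nearly feasible. All operations are local except multiplication by $W$, which takes one exchange of a vector in $\mathbb R^{d+m}$.

\begin{algorithm}[ht]
\caption{Filtered Method of Multipliers}\label{alg}
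\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Given $L,R,\eps,\bar N$, choose the parameters \eqref{eq:param}. Set $y^0=z^0=0$ and $\lambda^0=Q\nabla G(y^0)$.
\FOR{$j=1,\dots,J$}
\STATE $y^j=\AG(\Phi_{\lambda^{j-1}},\ell,0,2^j)$ and $\lambda^j=Q\nabla G(y^j)$.
\ENDFOR
\STATE Set $\Psi_0=\Phi_{\lambda^J}$.
\FOR{$j=1,\dots,J$}
\STATE $\Psi_j=\Psi_{j-1}+\frac{\eta_j}2\|\cdot-z^{j-1}\|^2$, where $\eta_j=4^j\ell/T^2$.
\STATE $z^j=\AG(\Psi_j,3\ell,z^{j-1},28T/2^j)$.
\ENDFOR
\STATE Set $\bar y=P_\cY\big(z^J-\nabla\Psi_J(z^J)/(3\ell)\big)$. Agent $i$ outputs $\bar x_i=x_i(\bar y_i)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

We bound the error of Algorithm~\ref{alg}, prove the matching lower bound, and then evaluate both for particular functions $\psi$. The numerical constants are not optimized.

\subsection{Convergence Rate}

\begin{theorem}\label{thm:upper}
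Let $\kappa=LR/\eps\ge1$, and suppose that $\psi(1)\le LR\exp(\kappa^{1/4})$ and $N_\psi(\eps)\le\bar N<\infty$. On every instance of $\cP(L,R,\psi)$, the non-ergodic output of Algorithm~\ref{alg} satisfies
\[
\err(\bar x)\le3\cdot10^4\,\eps .
\]
The algorithm uses $O(\bar N)$ rounds and $O(\sqrt\kappa)$ responses per agent, with universal constants.
\end{theorem}

\begin{proof}
There are at most $30T+1$ evaluations of $\nabla\Phi_\lambda$ or $\nabla\Psi_j$, each taking one response and at most $D$ rounds. There are $J+1$ multiplier updates, each taking one response and at most $2rD$ rounds, and there is one final response. Since $r(J+1)=O(\sqrt\kappa)$ and $TD<64\bar N$, the counts follow. We bound the error in four steps.

\emph{Step 1: The part of $\lambda^*$ missed by the filter.} Let $\beta=\|(I-Q)\lambda^*\|_{M^{-1}}$. By Assumption~\ref{ass:spec},
\begin{equation}\label{eq:ratio}
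\beta^2\le\sup_{0<\omega\le1}\frac{(1-q(\omega^2))^2\,\psi(\omega)^2}{p(\omega^2)+T^{-2}} .
\end{equation}
Suppose first that $\omega<8/D$, so that $\bar N\omega<\sqrt\kappa$. If $\psi(\omega)\ge\eps$, then \eqref{eq:Npsi} gives $\min\{\sqrt\kappa,\psi(\omega)/\eps\}\le\bar N\omega$, and hence $\psi(\omega)\le\eps\bar N\omega$. In either case $\psi(\omega)^2\le\eps^2(1+\bar N^2\omega^2)$. By Proposition~\ref{prop:filter} and $D\ge16\bar N/T$,
\[
p(\omega^2)\ge D^2\omega^2/68\ge\bar N^2\omega^2/T^2 .
\]
The ratio in \eqref{eq:ratio} is thus at most $\eps^2T^2$.

If instead $\omega\ge8/D$, then $p(\omega^2)\ge16/17$ and $(1-q(\omega^2))\psi(\omega)\le4^{-r}\psi(1)\le\eps$. The ratio is again at most $\eps^2T^2$. Therefore
\begin{equation}\label{eq:beta}
\beta\le\eps T\le16LR/T .
\end{equation}

\emph{Step 2: The multiplier estimates.} Let $E_j=\|\lambda^j-\lambda^*\|_{M^{-1}}$. Since $Q$ annihilates consensus vectors,
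\[
\lambda^j-\lambda^*=Q\big(\nabla G(y^j)-\nabla G(y^*)\big)-(I-Q)\lambda^* .
\]
From $q^2\le q\le2p$ we get $\|Qz\|_{M^{-1}}^2\le2\|z\|^2$ for all $z$. It follows that
\begin{equation}\label{eq:E}
E_j^2\le4\|\nabla G(y^j)-\nabla G(y^*)\|^2+2\beta^2 .
\end{equation}
Each $\lambda^j$ is in the range of $W$. For any $\lambda$ in that range,
\begin{equation}\label{eq:ident}
\Phi_\lambda(y)-\Phi_\lambda(y^*)=\Delta(y)-\ip{\lambda-\lambda^*}y+\frac\sigma2\|y\|_M^2-\frac{\sigma\|y^*\|^2}{2T^2}.
\end{equation}
We apply \eqref{eq:ag} with $u=y^*$ and bound the two middle terms of \eqref{eq:ident} from below by $-\|\lambda-\lambda^*\|_{M^{-1}}^2/(2\sigma)$. For $1\le j\le J$, this gives
\[
\Delta(y^j)\le\frac{2\ell R^2}{4^j}+\frac{E_{j-1}^2}{2\sigma}+\frac{\sigma R^2}{2T^2}\le\frac{146LR^2}{4^j}+\frac{E_{j-1}^2}{64L}.
\]
Together with \eqref{eq:Delta} and \eqref{eq:E}, we obtain
\[
E_j^2\le\tfrac18E_{j-1}^2+1168L^2R^24^{-j}+2\beta^2,\qquad E_0^2\le4L^2R^2+2\beta^2 .
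\]
By induction, $E_j^2\le2336L^2R^24^{-j}+\frac{16}7\beta^2$. In view of \eqref{eq:beta},
\begin{equation}\label{eq:EJ}
E_J\le55LR/T .
\end{equation}

\emph{Step 3: Approximate stationarity.} Let $u^j$ minimize $\Psi_j$ over $\cY$. Since $\Psi_0(u^0)\le\Psi_0(y^*)$ and $\Delta\ge0$, identity \eqref{eq:ident} gives
\[
\frac\sigma2\|u^0\|_M^2-E_J\|u^0\|_M\le\frac{\sigma R^2}{2T^2}.
\]
Hence $\bar R:=\|u^0\|\le T\|u^0\|_M\le R+2TE_J/\sigma\le5R$.

For $j\ge1$, the function $\Psi_j$ is $\eta_j$-strongly convex and $3\ell$-smooth. By \eqref{eq:ag},
\[
\|z^j-u^j\|^2\le\tfrac{12}{784}\|z^{j-1}-u^j\|^2\le\tfrac1{64}\|z^{j-1}-u^j\|^2 .
\]
Adding $\Psi_j(u^j)\le\Psi_j(u^{j-1})$ and $\Psi_{j-1}(u^{j-1})\le\Psi_{j-1}(u^j)$ shows that $\|z^{j-1}-u^j\|\le\|z^{j-1}-u^{j-1}\|$. Consequently,
\[
\|z^j-u^j\|\le8^{-j}\bar R,\qquad\|z^j-z^{j-1}\|\le9\cdot8^{-j}\bar R .
\]
The map that sends $z^J$ to $\bar y$ is $2$-Lipschitz and fixes $u^J$, so $\|\bar y-z^J\|\le3\cdot8^{-J}\bar R$. Summing the increments gives $\|\bar y-z^{j-1}\|\le14\cdot8^{-j}\bar R$ for $1\le j\le J$. In particular, $\|\bar y\|\le10R$.

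The vector $\nu=3\ell(z^J-\bar y)-\nabla\Psi_J(z^J)$ belongs to the normal cone of $\cY$ at $\bar y$, and $\|\nabla\Psi_J(\bar y)+\nu\|\le6\ell\|\bar y-z^J\|$. Thus $\zeta=\nabla\Psi_0(\bar y)+\nu$ satisfies
\begin{equation}\label{eq:zeta}
\|\zeta\|\le18\ell\,8^{-J}\bar R+\sum_{j=1}^J\eta_j\|\bar y-z^{j-1}\|\le\frac{32\ell\bar R}{T^2}\le2600\,\eps,
\end{equation}
where we used $LR/T^2\le\eps/4$.

\emph{Step 4: The primal errors.} By the definition of $\zeta$,
\begin{equation}\label{eq:resid}
(c_i(\bar x_i))_{i=1}^n=-\nabla G(\bar y)=\nu-\zeta-\lambda^J+\sigma M\bar y .
\end{equation}
Since $\cY$ is a cone, $\ip\nu{\bar y}=0$ and each block of $\nu$ lies in the polar cone $\{0\}\times(-\mathbb R^m_+)$ of $Y$. The violation $v(\bar x)$ is the distance from $c(\bar x)$ to this polar cone. The blocks of $\lambda^J$ and of $p(W)\bar y$ sum to zero, so averaging \eqref{eq:resid} gives
\[
v(\bar x)\le\|\zeta\|+\sigma\|\bar y\|/T^2\le2680\,\eps .
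\]
Next, $f(\bar x)=-G(\bar y)+\ip{\nabla G(\bar y)}{\bar y}$. By \eqref{eq:EJ}--\eqref{eq:resid},
\begin{align*}
f(\bar x)-f(x^*)&=-\Delta(\bar y)+\ip{\lambda^J-\lambda^*}{\bar y}-\sigma\|\bar y\|_M^2+\ip\zeta{\bar y}\\
&\le\frac{E_J^2}{4\sigma}+10R\|\zeta\|\le26006\,R\eps .
\end{align*}
Finally, the saddle-point inequality gives $f(\bar x)-f(x^*)\ge-\ip{y_1^*}{c(\bar x)}\ge-Rv(\bar x)$.
\end{proof}

\subsection{Lower Bound}

The hard instance is a supply chain of $K$ goods in which consecutive producers are about $D$ hops apart. Discovering it takes about $KD$ rounds. For the violation to have order $\eps$ until then, the bound on the multiplier requires $K^2\lesssim\kappa$, and the spectral condition requires $K\eps\lesssim\psi(1/D)$. These two restrictions produce \eqref{eq:Npsi}. To hide the chain from arbitrarily large prices, we let every production activity consume a small amount of every good.

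\begin{theorem}\label{thm:lower}
Let $\kappa=LR/\eps\ge1$ and $N<N_\psi(\eps)/5$. There are a ring network and a distribution of instances of $\cP(L,R,\psi)$ on it such that the output $x$ of every $N$-round algorithm, deterministic or randomized, satisfies
\[
\Pr\big[v(x)\ge\eps/1600\big]\ge0.9 .
\]
The instances have quadratic costs and a sufficiently large number of affine inequality couplings. The ring can be taken arbitrarily large.
\end{theorem}

\begin{proof}
\emph{Step 1: Parameters.} We distinguish two cases.
\begin{itemize}
\item[(a)] If $N<\sqrt\kappa$, let $\tau=\sqrt\kappa$ and $D=1$.
\item[(b)] If $N\ge\sqrt\kappa$, the supremum in \eqref{eq:Npsi} exceeds $4N$. Choose $\omega$ such that $\tau=\min\{\sqrt\kappa,\psi(\omega)/\eps\}$ satisfies $\tau\ge1$ and $\tau/\omega>4N$. Then $\omega<1/4$. Let $D=\lfloor1/(2\omega)\rfloor\ge1/(4\omega)$.
\end{itemize}
In both cases put $K=\lceil\tau\rceil+1$, so that $2\le K\le3\tau$ and $N<(K-1)D$. Take a ring with edge weights $1/4$ whose size $n$ is a multiple of $4D$.

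Agent $i$ holds a set of activities $S_i\subseteq\{1,\dots,K\}$. In case (a), every agent holds all of them. In case (b), the agents congruent to $1,\dots,D$ modulo $4D$ hold the odd activities, those congruent to $2D+1,\dots,3D$ hold the even ones, and the others hold none. Each activity is held by a fraction $\theta$ of the agents, where $\theta=1$ in case (a) and $\theta=1/4$ in case (b). For a large integer $b$, set
\[
d=0,\qquad m=bK,\qquad\delta=\frac1{\sqrt{m(K+1)}},\qquad\gamma=\frac{\eps\sqrt K}{200},\qquad\mu_f=\frac9L .
\]
We fix $b$ so large that
\begin{equation}\label{eq:b}
\delta K^2\le\frac1{48},\qquad\frac{nNK}{\delta b}+\frac{8K}b\le0.1 .
\end{equation}
This is possible because $\delta\to0$ and $\delta b\to\infty$ as $b\to\infty$.

\emph{Step 2: Instances.} Divide $\{1,\dots,m\}$ into $K$ blocks of size $b$. Draw $j_t$ uniformly from block $t$, independently for $t=1,\dots,K$. Let
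\[
a_t=e_{j_{t+1}}-e_{j_t}+\delta\mathbf 1\in\mathbb R^m,\qquad e_{j_{K+1}}:=0 .
\]
The local variable has the coordinates $0,1,\dots,m$, and
\begin{gather*}
X_i=\{x_i\ge0:\ \ip{\mathbf 1}{x_i}\le2K\gamma\},\qquad f_i(x_i)=\frac{\mu_f}2\|x_i\|^2+Rx_i[0],\\
h_i(x_i)=\sum_{t\in S_i}x_i[j_t]\,a_t-\delta x_i[0]\mathbf 1+\theta\gamma\,(e_{j_1}-K\delta\mathbf 1).
\end{gather*}
Let $z_t$ be the average of $x_i[j_t]$ over the holders of activity $t$, and let $z_0$ be the average of $x_i[0]$ over all agents. Since $\sum_ta_t=-e_{j_1}+K\delta\mathbf 1$,
\begin{equation}\label{eq:agg}
c(x)=\theta\sum_{t=1}^K(z_t-\gamma)a_t-\delta z_0\mathbf 1 .
\end{equation}

\emph{Step 3: The instances belong to the class.} The linear part of $h_i$ has norm at most $2+\delta\sqrt{m(K+1)}=3$, so Assumption~\ref{ass:convex} holds.

Let $x_i^*[j_t]=\gamma$ for $t\in S_i$, with all other coordinates zero. Then $c(x^*)=0$. Define the price
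\[
y_1^*=\frac{\mu_f\gamma}{1-\delta K(K+1)/2}\sum_{t=1}^K(K+1-t)\,e_{j_t}\ \ge0 .
\]
It satisfies $\ip{a_t}{y_1^*}=-\mu_f\gamma$ for every $t$, and
\[
\|y_1^*\|\le2\mu_f\gamma K^{3/2}=\frac{18\eps K^2}{200L}\le R .
\]
Moreover, $R-\delta\ip{\mathbf 1}{y_1^*}\ge0$. Thus $x_i^*$ minimizes $\cL_i(\cdot,y_1^*)$ coordinate by coordinate, and $(x^*,y_1^*)$ is an optimal pair. Raising every $x_i^*[0]$ to $\gamma/2$ makes all inequalities strict, and a small perturbation then moves the point into the interior of the sets $X_i$. Hence Assumption~\ref{ass:slater} holds.

In case (a), $\lambda^*=0$. In case (b), $h_i(x_i^*)$ differs from a vector common to all agents by $\gamma\sum_{t\in S_i}a_t$. Therefore
\[
\|\lambda^*\|\le3\gamma\sqrt K\le9\eps\tau/200\le\psi(\omega).
\]
The vector $\lambda^*$ has mean zero and period $4D$ along the ring. Its frequencies are thus among the numbers $\sin(\pi l/(4D))$ with $0<l<4D$, all of which are at least $1/(2D)\ge\omega$. Since $\psi$ is nondecreasing, Assumption~\ref{ass:spec} holds.

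\emph{Step 4: The last activity is not found.} Call an index $j$ \emph{heavy} for a price $y_i\ge0$ if $y_i[j]>\delta\ip{\mathbf 1}{y_i}$. A price has at most $1/\delta$ heavy indices. If $t\in S_i$ and $j_t$ is not heavy, then $\ip{a_t}{y_i}\ge0$. The response then has $x_i[j_t]=0$, because setting a positive value to zero would preserve membership in $X_i$ and lower the Lagrangian. This coordinate also vanishes if $t$ is deleted from $S_i$. Hence deleting activities whose indices are not heavy changes neither the response nor the values returned with it.

Divide the rounds into consecutive phases of $D$ rounds. Consider a \emph{reference run}, with the same random bits as the actual run, in which the queries of phase $k$ are answered with all activities $t>k$ deleted. Where necessary, extend the algorithm to such transcripts by using zero prices and outputs.

Fix $t\ge2$. We claim that, in the reference run, a price chosen before phase $t$ by a holder of $t$ does not depend on $j_t$. Before phase $t$, the index $j_t$ enters only the answers given in phase $t-1$ to the holders of $t-1$. In case (a), that phase is a single round, whose prices are chosen before its answers arrive. In case (b), those agents are at distance at least $D+1$ from every holder of $t$, and the phase has only $D$ rounds. This proves the claim. Since $N<(K-1)D$, the same argument shows that the outputs of the holders of $K$ do not depend on $j_K$.

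By independence, $j_t$ is heavy for any one such price with probability at most $1/(\delta b)$. There are at most $nNK$ combinations of an agent, a round and an activity. If none of these events occurs, induction on the rounds shows that the two runs coincide. In the reference run, we also have $\mathbb E z_K\le2K\gamma/b$, because the coordinates of each output sum to at most $2K\gamma$. Hence $\Pr[z_K>\gamma/4]\le8K/b$ in that run. By \eqref{eq:b}, the actual output has $z_K\le\gamma/4$ with probability at least $0.9$.

\emph{Step 5: The violation.} Suppose that $z_K\le\gamma/4$. We sum \eqref{eq:agg} over the coordinates $j_1,\dots,j_K$ and use $z_t\ge0$ and $z_0\le2K\gamma$ to get
\[
\sum_{t=1}^Kc(x)[j_t]=\theta(\gamma-z_K)+\delta K\Big(\theta\sum_{t=1}^K(z_t-\gamma)-z_0\Big)\ge\frac{3\theta\gamma}4-3\delta K^2\gamma\ge\frac{\theta\gamma}2 .
\]
By the Cauchy--Schwarz inequality, $v(x)\ge\theta\gamma/(2\sqrt K)\ge\eps/1600$.
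\end{proof}

Case (a) uses no restriction on communication. Thus $\sqrt\kappa$ successive batches of responses are needed even if communication is free, and Algorithm~\ref{alg} has the optimal order in this count as well.

\subsection{Optimal Rates}

Let $\mathcal E_N$ be the infimum, over all $N$-round algorithms, of the worst-case value of $\mathbb E\err(x)$ on $\cP(L,R,\psi)$.

\begin{corollary}\label{cor:rates}
Fix $s>0$ and $A>0$, and let $\psi(\omega)=\xi\omega^s$ with $0<\xi\le ALR$. There is $N_0=N_0(s,A)$ such that, for $N\ge N_0$,
\begin{equation}\label{eq:rates}
\mathcal E_N\asymp\frac{LR}{N^2}+
\begin{cases}
\xi N^{-s}, & 0<s\le1,\\[2pt]
(LR)^{\frac{s-1}{s+1}}\,\xi^{\frac2{s+1}}\,N^{-\frac{2s}{s+1}}, & s\ge1,
\end{cases}
\end{equation}
where the implied constants depend only on $s$. The upper bound is attained deterministically with a non-ergodic output.
\end{corollary}

\begin{proof}
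Let $\omega_*=(\eps/\xi)^{1/s}$ if $s\le1$, and $\omega_*=(\eps\sqrt\kappa/\xi)^{1/s}$ if $s>1$. When $\omega_*\le1$, the supremum in \eqref{eq:Npsi} is attained at $\omega_*$, and $N_\psi(\eps)$ equals
\[
F(\eps)=\sqrt\kappa+(\xi/\eps)^{1/s}\,\kappa^{\max\{s-1,0\}/(2s)} .
\]
When $\omega_*>1$, both $N_\psi(\eps)$ and $F(\eps)$ lie in $[\sqrt\kappa,2\sqrt\kappa]$.

Each term of $F$ is a multiple of a negative power of $\eps$. The two terms on the right of \eqref{eq:rates} are the tolerances at which the respective terms of $F$ equal $N$. Let $\eps_N$ be their sum. For a small constant $c_s$, we have $N_\psi(c_s\eps_N)>5N$, and Theorem~\ref{thm:lower} gives the lower bound. For a large constant $C_s$, Algorithm~\ref{alg} with $\eps=C_s\eps_N$ and $\bar N=N_\psi(\eps)$ stops within $N$ rounds, and Theorem~\ref{thm:upper} gives the upper bound. The conditions $\kappa\ge1$ and $\xi\le LR\exp(\kappa^{1/4})$ hold for $N\ge N_0(s,A)$, because $\eps_N/(LR)\to0$ uniformly over $\xi\le ALR$.
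\end{proof}

For $s=1$, the corollary says that a bound $\|\nabla G(y^*)\|_{W^\dagger}\le\xi$ permits exactly the order $LR/N^2+\xi/N$. No finite $s$ gives the rate $1/N^2$ uniformly over networks.

A spectral gap does give that rate. The instances with $\lambda_2(W)\ge1/\chi$ and $\|\lambda^*\|\le\xi$ satisfy Assumption~\ref{ass:spec} with $\psi(\omega)=\xi$ for $\omega\ge\chi^{-1/2}$ and $\psi(\omega)=0$ otherwise. For $\eps\le\xi$,
\[
N_\psi(\eps)=\sqrt\kappa+\sqrt\chi\,\min\{\sqrt\kappa,\xi/\eps\}.
\]
On a fixed network, Algorithm~\ref{alg} therefore has a non-ergodic error $O(\chi LR/N^2)$ for large $N$. Without the gap, the bound $\|\lambda^*\|\le\xi$ corresponds to $\psi\equiv\xi$. Then $N_\psi(\eps)=\infty$ for $\eps\le\xi$, and no uniform rate exists.

\section{Examples}\label{sec:examples}

The first example shows that Assumption~\ref{ass:spec} can hold uniformly on growing networks. The second concerns the algorithm of \cite{qiu}.

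\subsection{Agents Placed at Random on a Torus}

Take any $n=a^k$ agents, $a\ge3$, that satisfy Assumptions~\ref{ass:convex} and~\ref{ass:slater}. Assign them by a uniformly random permutation to the nodes of the $k$-dimensional torus of side $a$, with edge weights $1/(4k)$. The assignment only permutes the blocks of $\lambda^*$. A randomly permuted vector with zero sum has a second-moment matrix proportional to $I-\mathbf 1\mathbf 1^{\rm T}/n$, so
\[
\mathbb E\|\lambda^*\|_{(W^\dagger)^s}^2=\frac{\operatorname{tr}\big((H^\dagger)^s\big)}{n-1}\,\|\lambda^*\|^2 .
\]
The eigenvalues of $H$ are $\frac1k\sum_l\sin^2(\pi j[l]/a)\ge4\|j\|^2/(ka^2)$, where $j$ ranges over the integer points of $(-a/2,a/2]^k$. For $0<s<k/2$, the trace is therefore at most a constant times $n$. By Markov's inequality, with probability at least $0.9$, Assumption~\ref{ass:spec} holds with $\psi(\omega)=C_{k,s}\|\lambda^*\|\omega^s$.

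On this event, the error bound of Corollary~\ref{cor:rates} does not involve $n$. Its exponent can be taken arbitrarily close to $1/2$ on a ring and to $2k/(k+2)$ for $k\ge2$. In particular, it improves on $1/N$ for $k\ge3$. The bound $O(\chi LR/N^2)$ gives no information until $N$ has order $n^{1/k}$. We do not claim that these exponents are optimal for random placement.

\subsection{A Slow Instance for the Algorithm of \cite{qiu}}

\begin{proposition}\label{prop:counter}
Fix a connected network with $n\ge2$ and a penalty parameter $\rho>0$. For every sufficiently large $N$, there is an instance with one equality coupling, $L=R=1$ and $\nabla G(y^*)=0$, satisfying Assumptions~\ref{ass:convex} and~\ref{ass:slater}, with the following property. Algorithm~1 of \cite{qiu}, started at zero and run for $N$ iterations with the parameters of Theorem~1 of \cite{qiu}, returns a point $x$ with
\[
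v(x)\ge\frac1{30}\sqrt{\frac{\rho\|W\|}N},\qquad f(x)-f(x^*)\ge\frac1{150}\sqrt{\frac{\rho\|W\|}N}.
\]
\end{proposition}

\begin{proof}
Let $C=2l_g+\rho N\|W\|$, where $l_g$ is the smoothness constant used in \cite{qiu}, and let $\gamma=C/N^2$. Give every agent the data
\[
X_i=[0,1],\qquad f_i(x_i)=\tfrac12x_i^2+wx_i,\qquad c_i(x_i)=\gamma-x_i,
\]
with $w$ chosen below. The constant $l_g$ does not depend on $w$, $\gamma$ or $N$. The response to a price $y$ is $x(y)=\min\{1,\max\{0,y-w\}\}$. For large $N$, the solution is $x_i^*=\gamma\in(0,1)$, with multiplier $w+\gamma$.

The agents are identical, so all Laplacian terms in the algorithm vanish. With $\alpha_k=2/(k+1)$, every agent performs the scalar recursion
\[
\tilde y_k=(1-\alpha_k)\hat y_k+\alpha_ky_k,\quad y_{k+1}=y_k+\frac kC\big(\gamma-x(\tilde y_k)\big),\quad\hat y_{k+1}=(1-\alpha_k)\hat y_k+\alpha_ky_{k+1},
\]
and returns $x(\hat y_{N+1})$. While the responses are zero,
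\[
y_k=\frac{k(k-1)}{2N^2},\qquad\hat y_k=\frac{(k+1)(3k-2)}{12N^2}\quad(k\ge2),\qquad\tilde y_k\le\hat y_{k+1}\le\tilde y_{k+1}.
\]
Let $S=\lfloor\sqrt C/10\rfloor$ and $K=N-S$, and let $w$ be the value of $\tilde y_K$ on this trajectory. The first $K$ responses are then indeed zero, and $\hat y_{K+1}\ge w$. As $N\to\infty$, we have $y_K\to1/2$, $\hat y_K\to1/4$ and $w\to1/4$. In particular, the multiplier is below $1$.

We show by induction that $|y_k-1/2|\le0.04$ for $K\le k\le N+1$ when $N$ is large. Suppose that this holds up to some $k\le N$. For $K\le j\le k$, the points $y_j,\hat y_j,\tilde y_j$ lie in $[0,1]$ and $\alpha_j\le2/K$. Hence $|\hat y_j-\hat y_K|\le2S/K$ and $|\tilde y_j-w|\le(2S+4)/K$. Since $\gamma=O(1/N)$ and $S\to\infty$, it follows that $|\gamma-x(\tilde y_j)|\le3S/N$. Therefore
\[
|y_{k+1}-y_K|\le(S+1)\,\frac NC\,\frac{3S}N\le0.03+o(1),
\]
which closes the induction.

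For $K\le k\le N$, we now have $\hat y_k=1/4+o(1)$ uniformly, and so
\[
\hat y_{k+1}-\hat y_k=\alpha_k(y_{k+1}-\hat y_k)\ge\frac{2\,(0.21-o(1))}{N+1}\ge\frac2{5N}.
\]
Thus $\hat y_{N+1}-w\ge2S/(5N)$, and every output satisfies
\[
x_i-\gamma\ge\frac{2S}{5N}-\gamma=\Big(\frac1{25}+o(1)\Big)\sqrt{\frac{\rho\|W\|}N}.
\]
This proves the first bound. The second follows from $f_i(x_i)-f_i(\gamma)\ge w(x_i-\gamma)$ and $w\ge1/5$.
\end{proof}

The instance depends on $N$, but all constants in the bound stated in \cite{qiu} remain bounded, so that bound would give an error $O(1/N)$. The gap estimate in its proof requires the test multiplier to lie in the range of $W$. It is then applied to a multiple of $\hat y_{N+1}-y^*$, which in this example is a nonzero consensus vector.

\section{Conclusions}\label{sec:concl}

For the strongly convex CCP with access through local responses, the quantity \eqref{eq:Npsi} gives the optimal number of rounds under every nondecreasing spectral bound on the imbalance. This holds for small tolerances, up to universal factors in the rounds and the tolerance. The rate $O(1/N^2)+O(1/N)$ stated in \cite{qiu} is the optimal network-size-independent rate under a bound on $\|\nabla G(y^*)\|_{W^\dagger}$. Algorithm~\ref{alg} attains it, whereas the algorithm of \cite{qiu} with a fixed penalty parameter does not. Stronger power-law conditions improve the exponent to $2s/(s+1)$ and no further. Our lower bound uses many inequality couplings, and it does not determine the optimal rate when the number of couplings is fixed.

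\end{document}
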